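# The Labeler Complexity of Strategyproof Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labelers a strategyproof Reinforcement Learning from Human Feedback (RLHF) algorithm needs when the population's mean reward is known to be simple. With $k$ labelers and $d$ features, the guarantee of Kleine Buening et al. contains a term $\sqrt{d/k}$. Without incentive constraints, this term improves to $\sqrt{H/k}$ if the optimal policy is one of $e^H$ candidates. We show that strategyproofness rules out this improvement. For Gaussian populations, the welfare that any strategyproof algorithm gains from $k$ labelers is at most $2\sqrt{k}$ times what it gains from one. As a result, the optimal rate over classes with $e^H$ candidates is $\Theta(\min\{\sqrt H,\sqrt{d/k}\})$ for $\log d\lesssim H\le d$. It is attained by either consulting one labeler or ignoring the class. For a mean reward that is 1-sparse in the Walsh basis, strategyproofness raises the number of labelers needed from $O(\log d)$ to $\Omega(d)$. The lower bounds cover randomized algorithms, inverse-polynomial incentives to misreport, and any number of comparisons per labeler.

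## 1 Introduction

RLHF fits a policy to comparisons from a panel of labelers, which is a small sample of the population the policy should serve. Reward models typically have far more parameters than the panel has members. The usual remedy is structure. If the reward the population shares is sparse or has low rank, a few labelers suffice to separate it from their individual tastes.

Labelers who care about the policy may also misreport. Kleine Buening et al. [1] formalized this problem and proposed Pessimistic Median of MLEs, an algorithm without payments whose incentive to misreport vanishes as the number $n$ of comparisons per labeler grows. When the feature occupancies form a hyperrectangle, they state a suboptimality bound of $\tilde O(\sqrt{d/k}+k\sqrt{d/n})$, up to coverage coefficients. The first term persists as $n\to\infty$ and calls for more labelers than features. It is the error of a coordinate-wise median, so one might hope to reduce it with an aggregator that uses structure.

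This paper shows that the term cannot be reduced, even for very small reward classes. Our main contributions are:

- We prove that a strategyproof algorithm gains at most $2\sqrt k$ times as much welfare from $k$ independent labelers as from $k$ copies of one labeler (Theorem 4.1). This holds for every policy class and separately for each mean reward. The order $\sqrt k$ is optimal.
- We derive minimax rates under the hyperrectangle assumption of [1] (Theorem 5.2):

| Mean reward | Unconstrained | Strategyproof |
|---|---|---|
| rank one | $O(d^{1/4}/\sqrt k)$ | $\Theta(\min\{d^{1/4},\sqrt{d/k}\})$ |
| $s$-sparse, $k\ge d/s$ | $O(\sqrt{s\log(ed/s)/k})$ | $\Theta(\sqrt{d/k})$ |
| $1$-sparse, $k=d^{o(1)}$ | $O(\sqrt{\log d/k})$ | $(1+o(1))\sqrt{2\log d}$ |
| hardest class with $e^H$ candidates | $O(\sqrt{H/k})$ | $\Theta(\min\{\sqrt H,\sqrt{d/k}\})$ |

In the third row, the whole panel does no better than one labeler, even in the leading constant.

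## 2 Related Work

**Mechanism Design for RLHF.** The impossibility theorem of [1] concerns worst-case profiles outside the hyperrectangle assumption. Our bounds hold under that assumption and for Gaussian populations, where consistent learning is possible. Wojtowicz et al. [2] reduce alignment mechanisms to their expected feature vectors, as we do, and show that voting by issues and random dictatorship are strategyproof. Other work obtains truthfulness with payments [3, 4]. We know of no earlier lower bound on the number of labelers needed for structured rewards under strategyproofness.

**Strategyproof Rules for Linear Utilities.** Strategyproof ordinal rules are mixtures of single-voter rules and two-outcome votes [5]. Cardinal rules form a larger class [6, 7], so that characterization does not apply here.

The closest technique is due to Chen and Wang [8]. For exactly strategyproof, unanimous two-agent rules on a strictly convex body, they show that planar restrictions are additively separable away from parallel reports. They also show that each agent's menu is a Minkowski summand of the body. Our Lemma A.2 is a quantitative variant of these facts that needs neither unanimity nor strict convexity. The summand property alone leads to a factor $k$ in Theorem 4.1. To reach $\sqrt k$ we derive a cancellation identity and iterate it as in Kleitman's proof of the Littlewood–Offord inequality [9].

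**Estimation under Constraints.** Sparsity is also known to lose its benefit under local differential privacy [10]. That constraint limits the information each person sends. Our algorithms may learn every labeler's reward to arbitrary precision, so the obstruction comes from incentives alone.

## 3 Problem Formulation

We use the offline model of [1], with $d\ge4$. Throughout, $\|\cdot\|$ is the Euclidean norm and $c,C>0$ are absolute constants that may change from line to line.

**Policies and Labelers.** A policy $\pi$ has an expected feature vector $z(\pi)\in\mathbb R^d$, called its occupancy. We assume that the set $K$ of occupancies is compact and scaled to lie in the unit ball. Labeler $i\in[k]$ has a reward parameter $\theta_i$ and utility $\langle\theta_i,z(\pi)\rangle$. She labels $n$ fixed comparisons according to the Bradley–Terry model with a parameter of her choice.

An algorithm maps all labels to a possibly random policy $\hat\pi$. Let
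$$f(\theta_1,\dots,\theta_k)=\mathbb E[z(\hat\pi)]$$
when the labels are generated from $\theta_1,\dots,\theta_k$. This map is continuous, since there are finitely many labelings.

**Strategyproofness.** Fix a radius $B\ge 2\sqrt d+4\sqrt{\log(kd)}$.

**Definition 3.1.** An algorithm is *$\varepsilon$-strategyproof* if, for any data of the other labelers, a labeler with $\|\theta_i\|\le B$ gains at most $\varepsilon$ in expected utility by labeling according to another parameter of norm at most $B$. It is *nearly strategyproof* if this holds with $\varepsilon=(kd)^{-C_0}$, where $C_0$ is an absolute constant fixed in Appendix A.2.

Any algorithm with an incentive guarantee of the form $\tilde O(\kappa\sqrt{d/n})$, as in [1], is nearly strategyproof for large $n$ if the coverage coefficient $\kappa$ stays bounded.

**Learning Objective.** The parameters $\theta_i$ are drawn independently from $\mathcal N(\mu,I)$, where the unknown *mean reward* satisfies $\|\mu\|\le\sqrt d$. By Gaussian concentration,
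$$\mathbb P(\|\theta_i\|>B)\le(kd)^{-8}. \tag{1}$$
We evaluate an algorithm under truthful labeling by the welfare of the population:
$$\mathrm{SubOpt}_\mu(\hat\pi)=\max_{z\in K}\langle\mu,z\rangle-\langle\mu,z(\hat\pi)\rangle .$$
The definition in [1] uses the panel's average parameter in place of $\mu$. We use $\mu$ because it carries the structure, and we return to the panel average in Section 6.

For a class $\Theta$ of mean rewards, define
$$R_{\rm SP}(\Theta)=\inf\ \sup_{\mu\in\Theta}\mathbb E[\mathrm{SubOpt}_\mu(\hat\pi)].$$
The infimum is over $n$, the comparisons, and all nearly strategyproof algorithms. Let $R(\Theta)$ be the same quantity without the incentive constraint.

## 4 Inherent Limitations: Comparison with a Single Labeler

Consider the expected occupancies
$$Z_k(\mu)=\mathbb E f(\theta_1,\dots,\theta_k),\qquad Z_1(\mu)=\mathbb E f(\theta_1,\dots,\theta_1).$$
The second describes the same algorithm when one random person labels all $k$ datasets.

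**Theorem 4.1.** *For every nearly strategyproof algorithm and every $\|\mu\|\le\sqrt d$,*
$$\langle\mu,Z_k(\mu)-Z_k(0)\rangle\le2\sqrt k\,\langle\mu,Z_1(\mu)-Z_1(0)\rangle+\frac{\|\mu\|}{(kd)^4}.$$

*Proof Sketch.* Call a group of labelers with a common report a *bloc*. Let $F(x,y)$ be the outcome when two blocs report $x$ and $y$ and the other reports are fixed. The incentive constraints force, approximately and on average,
$$F(x,x)+F(-y,y)=F(x,y)+F(-y,x).$$
Define a bloc's *influence* as the welfare gained by shifting its Gaussian report by $\mu$. The identity implies that no bloc has more influence than the whole panel. It also implies that an independent $\mathcal N(0,I)$ labeler acts on a bloc's influence like a fair coin: she either joins the bloc or cancels one of its members.

We now shift the labelers one at a time. When $j$ others remain unshifted, the current labeler's bloc follows a simple random walk from size one. It survives $j$ steps with probability at most $1/\sqrt{j+1}$, and summing over $j$ gives $2\sqrt k$. ∎

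The order $\sqrt k$ cannot be improved. On a cube, take coordinate-wise majority on exact signs, with $k$ odd. As $\mu\to0$, the ratio of the two inner products tends to $k\binom{k-1}{(k-1)/2}2^{1-k}\sim\sqrt{2k/\pi}$.

Theorem 4.1 reduces lower bounds to a calculation with one Gaussian observation.

**Corollary 4.2.** *Let $\mu$ have a prior that is symmetric about the origin and supported on $\|\mu\|\le\sqrt d$. Let $V=\mathbb E\|\mathbb E[\mu\mid\theta_1]\|$. Every nearly strategyproof algorithm satisfies*
$$\mathbb E[\mathrm{SubOpt}_\mu(\hat\pi)]\ge\mathbb E\max_{z\in K}\langle\mu,z\rangle-2\sqrt k\,V-\frac{\mathbb E\|\mu\|}{(kd)^4}.$$

## 5 Minimax Rates for Structured Rewards

We now take $d$ equally likely prompts $j\in[d]$, responses $a\in\{\pm1\}$, and features $\phi(j,a)=a\sqrt d\,e_j$. Then $K=[-1,1]^d/\sqrt d$ is a hyperrectangle. A class $\Theta$ has *complexity at most $H$* if some set of at most $e^H$ policies contains an optimal policy for every $\mu\in\Theta$.

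### 5.1 Upper Bounds

**Proposition 5.1.** *If $\Theta$ has complexity at most $H$, then*
$$R(\Theta)\le\sqrt{2H/k}+(kd)^{-4},\qquad R_{\rm SP}(\Theta)\le\min\{\sqrt{2H},\,C\sqrt{d/k}\}+(kd)^{-4}.$$

The three algorithms are standard. The first selects the best candidate for the average estimated reward. The second selects the best candidate for labeler 1. The third ignores $\Theta$ and uses the coordinate-wise median on which [1] is built.

When parameters are reported directly, VCG payments make the first algorithm truthful [11]. The gaps below therefore also measure the cost of forgoing payments.

### 5.2 Lower Bounds

Let $d$ be a power of four. The *Walsh basis* consists of the rows of a Hadamard matrix divided by $\sqrt d$. These are orthonormal vertices of $K$. Among vectors of norm at most $\sqrt d$, define two classes.

- $\Theta_{\rm rk}$ contains those of rank at most one when arranged as a $\sqrt d\times\sqrt d$ matrix. Its complexity is at most $2\sqrt d\log2$.
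- $\Theta_s$ contains those with at most $s$ nonzero Walsh coefficients. There are at most $(ed/s)^s$ supports of size $s$, each with at most $(ed/s)^s$ sign patterns by the Sauer–Shelah lemma. Hence its complexity is at most $2s\log(ed/s)$. For $s=1$ it is at most $\log(2d)$.

**Theorem 5.2.** *The following hold.*

**a)** *For all $k$, $R_{\rm SP}(\Theta_{\rm rk})\ge c\min\{d^{1/4},\sqrt{d/k}\}$.*

**b)** *For all $k$ and $1\le s\le d$, $R_{\rm SP}(\Theta_s)\ge c\sqrt{s\log(1+d/(sk))}$.*

**c)** *If $d\to\infty$ and $k=d^{o(1)}$, then $R_{\rm SP}(\Theta_1)=(1+o(1))\sqrt{2\log d}$.*

**d)** *For every $H\in[20\log d,d]$, there is a class $\Theta$ of complexity at most $H$ with $R_{\rm SP}(\Theta)\ge c\min\{\sqrt H,\sqrt{d/k}\}$ for all $k$.*

*Proof Sketch.* We choose priors whose structure is too weak to be recovered from one observation. In a) and d), $V$ is then of order at most $\|\mu\|^2/\sqrt d$, as it would be for an unstructured prior. Corollary 4.2 forces a constant fraction of the welfare to be lost whenever $\|\mu\|\le c\sqrt{d/k}$. Parts b) and c) use analogous estimates of $V$. ∎

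In particular, a small suboptimality $\Delta$ on $\Theta_1$ requires $\Omega(d/\Delta^2)$ labelers under strategyproofness, while $O(\log d/\Delta^2)$ suffice otherwise. For $k\ge d$, knowing that the optimal policy is one of $2d$ candidates out of $2^d$ improves the median's rate by at most a constant factor.

## 6 Extension to Markov Decision Processes and Restricted Policies

Section 4 uses only that utility is linear in an occupancy of norm at most one. It therefore applies to MDPs with trajectory comparisons, with $z(\pi)$ the expected feature vector averaged over the horizon.

It also applies to restricted policy classes, which [1] leaves for future work. In that setting, the lower bound holds for the objective of [1] itself.

**Corollary 6.1.** *In Section 5, restrict the policies to mixtures of those whose responses form a rank-one sign matrix, and let $k,d\ge C$. For every nearly strategyproof algorithm, some $\mu\in\Theta_{\rm rk}$ makes the expected suboptimality for the panel average $\bar\theta=\frac1k\sum_i\theta_i$ at least $c\min\{d^{1/4},\sqrt{d/k}\}$.*

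## 7 Discussion

We showed that a strategyproof algorithm can amplify what one labeler reveals by only $O(\sqrt k)$. For Walsh-sparse and rank-one rewards, this makes the term $\sqrt{d/k}$ a cost of incentive alignment that no better estimator can remove.

Several questions remain. The bounds for $\Theta_s$ match up to constants when $k\ge d/s$, and when $k\le(d/s)^{1-\gamma}$ for fixed $\gamma>0$. In between, they differ by a factor $O(\sqrt{\log(ed/s)})$. The exponent $C_0$ in our proof is large, and we do not determine the smallest incentive to misreport that restores the unconstrained rate. It would also be interesting to know whether Bayesian incentive compatibility permits that rate.

## References

[1] T. Kleine Buening, J. Gan, D. Mandal, M. Kwiatkowska. Strategyproof reinforcement learning from human feedback. NeurIPS, 2025.

[2] Z. Wojtowicz, M. Si, F. Doshi-Velez, A. Procaccia. Algorithmic impact reveals the hidden social choice structure of alignment. arXiv:2608.24046, 2026.

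[3] C. Park et al. RLHF from heterogeneous feedback via personalization and preference aggregation. arXiv preprint, 2024.

[4] H. Sun et al. Mechanism design for LLM fine-tuning with multiple reward models. arXiv preprint, 2024.

[5] A. Gibbard. Manipulation of schemes that mix voting with chance. Econometrica, 1977.

[6] S. Barberà, A. Bogomolnaia, H. van der Stel. Strategy-proof probabilistic rules for expected utility maximizers. Mathematical Social Sciences, 1998.

[7] A. Filos-Ratsikas, P. B. Miltersen. Truthful approximations to range voting. WINE, 2014.

[8] S. Chen, P. Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.

[9] D. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. Advances in Mathematics, 1970.

[10] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

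[11] N. Nisan, A. Ronen. Computationally feasible VCG mechanisms. JAIR, 2007.

[12] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Transactions on Information Theory, 1993.

## A Proofs

### A.1 A Parallelogram Law

We begin in the plane. Angles are taken modulo $2\pi$, and angular integrals without limits run over the circle. Write $u_\alpha=(\cos\alpha,\sin\alpha)$ and $u'_\alpha=u_{\alpha+\pi/2}$.

**Lemma A.1.** *Let $G(\alpha,\beta)$ be a Borel map into the unit disc that is continuous in each argument off $\{0,\pi\}$. Suppose that, for some $\delta>0$ and all angles,*
$$\langle u_\alpha,G(\alpha,\beta)-G(\alpha',\beta)\rangle\ge-\delta,\qquad\langle u_\beta,G(\alpha,\beta)-G(\alpha,\beta')\rangle\ge-\delta.$$
*Then*
$$\int_0^\pi\big|\langle u_0,\,G(0,0)+G(\beta-\pi,\beta)-G(0,\beta)-G(\beta-\pi,0)\rangle\big|\,d\beta\le C\delta^{1/30}.$$

*Proof.* We may assume that $\delta$ is below a small absolute constant.

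**Step 1 (near-maximizers).** Let $g$ be a section $G(\cdot,\beta)$ or $G(\alpha,\cdot)$. Let $M$ be the closed convex hull of its range, and let $h(\alpha)=\max_{p\in M}\langle u_\alpha,p\rangle$. The function $h$ is 1-Lipschitz. Wherever it is differentiable, the maximizer is $g^\circ(\alpha)=h(\alpha)u_\alpha+h'(\alpha)u'_\alpha$.

For $0<r\le1$, put
$$D_rh(\alpha)=h(\alpha+r)+h(\alpha-r)-2\cos r\,h(\alpha).$$
This is nonnegative because $u_{\alpha+r}+u_{\alpha-r}=2\cos r\,u_\alpha$. Also, $\int D_rh=2(1-\cos r)\int h\le Cr^2$.

Suppose $p,\tilde p\in M$ are both within $\xi$ of the maximum in direction $u_\alpha$. From $h(\alpha+r)+h(\alpha-r)\ge\langle u_{\alpha+r},p\rangle+\langle u_{\alpha-r},\tilde p\rangle$ we get $\sin r\,\langle u'_\alpha,p-\tilde p\rangle\le D_rh(\alpha)+2\xi$. Exchanging the two points and using $|\langle u_\alpha,p-\tilde p\rangle|\le\xi$ gives
$$\|p-\tilde p\|\le C(D_rh(\alpha)+\xi)/r. \tag{2}$$

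By hypothesis, $g(\alpha+t)$ is within $2|t|+\delta$ of the maximum in direction $u_\alpha$. Together with (2) for $r=\sqrt\xi$, this yields, for $|t|\le1/4$,
$$|\langle u_\alpha,g(\alpha+t)-g(\alpha)\rangle|\le2|t|+\delta, \tag{3}$$
$$\int\|g(\alpha+t)-g(\alpha)\|\,d\alpha\le C\sqrt{|t|+\delta},\qquad\int\|g-g^\circ\|\le C\sqrt\delta. \tag{4}$$

**Step 2 (opposite reports).** Let $h_1(\cdot\,;\beta)$ and $h_2(\cdot\,;\alpha)$ be the functions $h$ of the two kinds of section. They are jointly Borel, since the continuity assumption makes them countable suprema. Define the Lipschitz function
$$m(r)=\int h_1(\beta-\pi-r;\beta)\,d\beta+\int h_2(\alpha+\pi+r;\alpha)\,d\alpha.$$
With $\beta=\alpha+\pi+r$, the hypothesis, (4) and Fubini's theorem give
$$m(r)=\int\langle u_\alpha+u_\beta,G(\alpha,\beta)\rangle\,d\alpha+O(\delta),$$
$$m'(r)=\int\langle u'_\beta-u'_\alpha,G(\alpha,\beta)\rangle\,d\alpha+E(r)\quad\text{a.e.},$$
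where $\int|E|\le C\sqrt\delta$. Since $u_\alpha+u_\beta=\tan(r/2)(u'_\beta-u'_\alpha)$, for almost every $0<|r|\le1$ we have
$$\left|\frac{d}{dr}\frac{m(r)}{\sin^2(r/2)}\right|=\frac{|m'(r)-\cot(r/2)\,m(r)|}{\sin^2(r/2)}\le C\left(\frac{|E(r)|}{r^2}+\frac\delta{|r|^3}\right).$$
Integrating from $r$ to $\operatorname{sign}(r)$ shows $|m(r)|\le C(r^2+\sqrt\delta)$. Moreover, $|m(0)|\le C\delta$.

The quantity $D_rm(0)$ is the sum of the integrals of $D_rh_1(\beta-\pi;\beta)$ and $D_rh_2(\alpha+\pi;\alpha)$. Both are nonnegative, so each is at most $C(r^2+\sqrt\delta)$. Applying (2) with $r^2=|t|+\sqrt\delta$ gives, for $|t|\le1/4$,
$$\int\|G(\alpha,\alpha+\pi+t)-G(\alpha,\alpha+\pi)\|\,d\alpha\le C(|t|+\sqrt\delta)^{1/2}. \tag{5}$$

**Step 3 (separability).** Set $\eta=\delta^{1/15}$ and $\lambda=\delta^{1/3}$. Fix $\beta\in[3\eta,\pi)$ and $s\in[\eta,\beta-2\eta]$, and let $\alpha_0=\beta-\pi$. Then $\sin(s-\alpha)\ge c\eta$ for $\alpha\in[\alpha_0,0]$. For any section $g=G(\cdot,t)$, almost everywhere,
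$$\frac{d}{d\alpha}\,\frac{h(\alpha)-\langle u_\alpha,g(\alpha_0)\rangle}{\sin(s-\alpha)}=\frac{\langle u_s,g^\circ(\alpha)-g(\alpha_0)\rangle}{\sin^2(s-\alpha)}.$$
Integrating and using (4), we obtain
$$\langle u_0,g(0)-g(\alpha_0)\rangle=\sin s\int_{\alpha_0}^0\frac{\langle u_s,g(\alpha)-g(\alpha_0)\rangle}{\sin^2(s-\alpha)}\,d\alpha+O(\sqrt\delta/\eta^2). \tag{6}$$

Let $q(t)=\langle u_0,G(0,t)-G(\alpha_0,t)\rangle$ and $T_s(\alpha)=G(\alpha,s+\lambda)-G(\alpha,s)$. The hypothesis gives $\langle u_s,T_s\rangle\le\delta$ and $\langle u_{s+\lambda},T_s\rangle\ge-\delta$. Hence $|\langle u_s,T_s\rangle|\le\delta+\lambda\|T_s\|$. Subtracting (6) at $t=s$ from (6) at $t=s+\lambda$ yields
$$|q(s+\lambda)-q(s)|\le\frac C{\eta^2}\Big(\sqrt\delta+\lambda\|T_s(\alpha_0)\|+\lambda\int\|T_s(\alpha)\|\,d\alpha\Big).$$
Integrate over $s\in[\eta,\beta-2\eta]$, apply (4) in the second argument, and divide by $\lambda$:
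$$\Big|\frac1\lambda\int_0^\lambda\big(q(\beta-2\eta+t)-q(\eta+t)\big)\,dt\Big|\le\frac C{\eta^2}\Big(\frac{\sqrt\delta}\lambda+\sqrt\lambda\Big)\le C\delta^{1/30}.$$

The integrand in the lemma is $|q(0)-q(\beta)|$. By (3), replacing $q(\eta+t)$ with $q(0)$ costs $C\eta$. By (4) and (5), replacing $q(\beta-2\eta+t)$ with $q(\beta)$ costs $C\sqrt\eta=C\delta^{1/30}$ after integration over $\beta$. The omitted range $\beta<3\eta$ contributes $C\eta$. ∎

**Lemma A.2.** *Let $f$ be a continuous map from $(\mathbb R^d)^k$ to the unit ball. Suppose that, for some $0<\varepsilon\le1/k$, every labeler and all reports,*
$$\langle\theta,f(\theta,\theta_{-i})-f(\theta',\theta_{-i})\rangle\ge-\varepsilon(1+\|\theta\|). \tag{7}$$
*Let $F(x,y)$ be its value when two disjoint, possibly empty blocs report $x$ and $y$ and the other reports are fixed. Put*
$$\Gamma(x,y)=F(x,x)+F(-y,y)-F(x,y)-F(-y,x).$$
*If $x,y$ are independent Gaussians with covariance $I$ and means of norm at most $\sqrt d$, then for every unit vector $v$,*
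$$\mathbb E|\langle v,\Gamma(x,y)\rangle|\le C\zeta,\qquad\zeta:=d^{3/2}(k\varepsilon)^{1/60}.$$

*Proof.* Changing reports one at a time shows that each bloc, and also their union, satisfies (7) with $k\varepsilon$ in place of $\varepsilon$.

**Step 1 (direction $x$).** Condition on $x$ and on the component $y_\perp$ of $y$ orthogonal to $x$, and let $r=\|y_\perp\|$. Identify their span with the plane so that $x=\|x\|u_0$ and $y_\perp=ru_{\pi/2}$. Define reports
$$t_0=x,\qquad t_\beta=\frac r{\sin\beta}u_\beta\quad(0<\beta<\pi),\qquad t_{\alpha+\pi}=-t_\alpha.$$
The projection $G(\alpha,\beta)$ of $F(t_\alpha,t_\beta)$ onto the plane satisfies Lemma A.1 with $\delta=k\varepsilon(1+1/r+1/\|x\|)$.

We have $y=t_\beta$, where $r\cot\beta$ is a unit-variance Gaussian whose mean has magnitude at most $\sqrt d$. By a change of variables, $\beta$ has density at most $C(r^2+d)/r$. Therefore
$$\mathbb E|\langle x,\Gamma(x,y)\rangle|\le C\,\mathbb E\Big[\|x\|\frac{r^2+d}r\,\delta^{1/30}\Big]\le Cd^{3/2}(k\varepsilon)^{1/30}. \tag{8}$$
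Here we used $\mathbb E[r^{-31/30}\mid x]\le C$, which holds because $y_\perp$ has identity covariance in at least three dimensions. Bound (8) also holds when the mean of $x$ has norm at most $\sqrt d+1$.

**Step 2 (direction $v$).** Fix $y$. Let $F_1(x)=F(x,x)+F(-y,y)$ and $F_2(x)=F(x,y)+F(-y,x)$, so that $\Gamma=F_1-F_2$. Put
$$\rho(x)=|\langle x,\Gamma(x,y)\rangle|+k\varepsilon(1+\|x\|).$$
The bloc constraints give $\langle x,F_i(x)-F_j(x')\rangle\ge-\rho(x)$ for all $i,j\in\{1,2\}$ and all $x,x'$. Adding two such inequalities yields
$$\langle x'-x,F_2(x')-F_i(x)\rangle\ge-\rho(x)-\rho(x').$$
Taking $x'=x\pm\lambda v$ for $0<\lambda\le1$ confines $\langle v,F_1(x)\rangle$ and $\langle v,F_2(x)\rangle$ to a common interval, so
$$|\langle v,\Gamma(x,y)\rangle|\le\langle v,F_2(x+\lambda v)-F_2(x-\lambda v)\rangle+\frac{2\rho(x)+\rho(x+\lambda v)+\rho(x-\lambda v)}\lambda.$$
The laws of $x\pm\lambda v$ are within $\lambda$ in total variation, so the first term has expectation at most $C\lambda$. Bound the second by (8) and choose $\lambda=(k\varepsilon)^{1/60}$. ∎

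### A.2 Proof of Theorem 4.1

Assume $\mu\ne0$, and let $v=\mu/\|\mu\|$ and $\varepsilon=(kd)^{-C_0}$.

**Reductions.** Average $f$ over all permutations of the labelers. This preserves $Z_k$, $Z_1$ and the incentive constraints. Next, project each report radially onto the ball of radius $B$ before applying $f$. The resulting map, still called $f$, is symmetric and continuous and satisfies (7). By (1), the projection changes
$$\langle v,Z_k(\mu)-Z_k(0)\rangle-2\sqrt k\,\langle v,Z_1(\mu)-Z_1(0)\rangle \tag{9}$$
by at most $12k(kd)^{-8}\le\frac12(kd)^{-4}$.

**Notation.** We work with signed measures on unordered lists of reports. The product of two measures concatenates independent lists, and it is commutative. For a measure $\sigma$ on lists of length $k$, let $\Lambda(\sigma)=\int\langle v,f\rangle\,d\sigma$.

For measures on lists of a common length at most $k$, write $\sigma\preceq\sigma'$ if $\Lambda((\sigma-\sigma')\omega)\le C\zeta$ for every probability measure $\omega$ on the remaining reports. Write $\sigma\approx\sigma'$ if this holds in both directions. Multiplying by a probability measure preserves these relations and their errors.

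Let $N_a^\nu$ be the law of $a$ copies of one $\mathcal N(\nu,I)$ vector, and let $N_a=N_a^0$. Define
$$S=N_1,\qquad P=N_1^\mu,\qquad Y_a=N_a^\mu-N_a.$$
Thus $Y_0=0$ and $Y_1=P-S$. Let $A$ be the law of $(y,-y)$ for $y\sim\mathcal N(0,I)$.

**Influence is nonnegative.** Let $F(x)$ be the outcome when one bloc reports $x$, with the other reports fixed. For $g\sim\mathcal N(0,I)$, write $g=g_vv+g_\perp$ and $x_\pm=tv+g_\perp\pm|g_v|v$. For $0\le t\le\sqrt d$,
$$\frac d{dt}\mathbb E\langle v,F(tv+g)\rangle=\mathbb E[g_v\langle v,F(tv+g)\rangle]=\tfrac14\mathbb E\langle x_+-x_-,F(x_+)-F(x_-)\rangle\ge-Ck\varepsilon\sqrt d.$$
The last step adds the bloc constraints at $x_+$ and $x_-$. Integrating over $t\in[0,\|\mu\|]$ gives
$$0\preceq Y_a. \tag{10}$$

**Joining and cancelling.** Apply Lemma A.2 to blocs of sizes $a$ and $b$, with $y\sim\mathcal N(\nu,I)$ for $\nu\in\{0,\mu\}$. Subtract the case $x\sim\mathcal N(0,I)$ from the case $x\sim\mathcal N(\mu,I)$. The term $F(-y,y)$ cancels, leaving
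$$Y_{a+b}\approx Y_aN_b^\nu+N_a^{-\nu}Y_b. \tag{11}$$
With $a=b=1$ and both Gaussians centered, the lemma also gives $N_2+A\approx2S^2$.

For $a\ge1$, three uses of (11) with $\nu=0$ give
$$\begin{aligned}Y_{a+1}&\approx Y_{a-1}N_2+N_{a-1}Y_2\\&\approx Y_{a-1}N_2+2SN_{a-1}Y_1\\&\approx Y_{a-1}N_2+2S(Y_a-Y_{a-1}S).\end{aligned}$$
Substituting $2S^2-N_2\approx A$ gives the cancellation identity
$$Y_aS\approx\tfrac12Y_{a+1}+\tfrac12Y_{a-1}A. \tag{12}$$
Each substitution multiplies an error by a measure of total variation norm at most two, so the total error is $O(\zeta)$.

**Larger blocs have more influence.** Relations (10) and (11) with $b=1$ give $Y_aS\preceq Y_{a+1}$ and $Y_aP\preceq Y_{a+1}$. By (12), it follows that $Y_aA\approx2Y_{a+1}S-Y_{a+2}\preceq Y_{a+2}$. Absorbing one factor at a time, we get, whenever $a+2b+\ell=k$,
$$\Lambda(Y_aA^bP^\ell)\le\Lambda(Y_k)+Ck\zeta. \tag{13}$$

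**The random walk.** Apply (12) to each factor $S$ in $Y_1S^jP^{k-1-j}$. The index of $Y$ follows a simple random walk started at $1$, and a term vanishes when the index reaches $0$. The weights sum to at most one at each step, so the accumulated error is at most $Cj\zeta$.

By the reflection principle, the surviving terms have total weight
$$2^{-j}\binom j{\lfloor j/2\rfloor}\le\frac1{\sqrt{j+1}}.$$
Each of them has the form in (13). Using also (10),
$$\Lambda(Y_1S^jP^{k-1-j})\le\frac{\Lambda(Y_k)}{\sqrt{j+1}}+Ck\zeta.$$

Finally, $P^k-S^k=\sum_{j=0}^{k-1}Y_1S^jP^{k-1-j}$ and $\sum_{j<k}(j+1)^{-1/2}\le2\sqrt k$. Summing and using (10) once more gives
$$\Lambda(P^k-S^k)-2\sqrt k\,\Lambda(Y_k)\le Ck^2\zeta.$$
The left side is (9). Choose $C_0$ so that $Ck^2d^{3/2}(k\varepsilon)^{1/60}\le\frac12(kd)^{-4}$ for all $k\ge1$ and $d\ge4$. Adding the projection error and multiplying by $\|\mu\|$ completes the proof. ∎

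### A.3 Proof of Corollary 4.2

Average Theorem 4.1 over the prior. The terms with $Z_k(0)$ and $Z_1(0)$ vanish because $\mathbb E\mu=0$. Since $\|f\|\le1$,
$$\mathbb E\langle\mu,Z_1(\mu)\rangle=\mathbb E\langle\mathbb E[\mu\mid\theta_1],f(\theta_1,\dots,\theta_1)\rangle\le V.\qquad∎$$

### A.4 Proof of Proposition 5.1

Let every labeler compare the two responses $n/d$ times on each prompt. Estimate each coordinate by inverting the logistic link at the empirical frequency and clipping to $[-B,B]$. Then
$$\xi_n:=\sup_{\|\theta\|\le B}\mathbb E\|\hat\theta-\theta\|\to0.$$
By (1), the event that some $\|\theta_i\|>B$ adds at most $2k\sqrt d\,(kd)^{-8}\le\frac12(kd)^{-4}$ to the expected suboptimality. We bound the contribution of the complementary event.

**Best candidate.** Let $\mathcal M$ be the set of candidate occupancies, and let $z^*\in\mathcal M$ be optimal for $\mu$. Select the $z\in\mathcal M$ maximizing $\sum_{i\le m}\langle\hat\theta_i,z\rangle$. By the Gaussian maximal inequality, the contribution is at most
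$$\mathbb E\max_{z\in\mathcal M}\Big\langle\frac1m\sum_{i\le m}\theta_i-\mu,\,z-z^*\Big\rangle+2\xi_n\le\sqrt{2H/m}+2\xi_n.$$
The choice $m=k$ bounds $R$. For $m=1$, only labeler 1 affects the outcome, and truthful labeling brings her within $2\xi_n$ of her best candidate. That algorithm is $2\xi_n$-strategyproof.

**Median.** Answer prompt $j$ with the sign of the lower median of $\hat\theta_{1j},\dots,\hat\theta_{kj}$, taking $\operatorname{sign}0=1$. The answer depends on labeler $i$ only through $\operatorname{sign}\hat\theta_{ij}$, and monotonically. A wrong sign costs her at most $2|\theta_{ij}|/\sqrt d\le2|\hat\theta_{ij}-\theta_{ij}|/\sqrt d$. Hence this algorithm is also $2\xi_n$-strategyproof. Its contribution is at most
$$\frac2{\sqrt d}\sum_j\mathbb E|\operatorname{med}_i\theta_{ij}-\mu_j|+2k\xi_n\le C\sqrt{d/k}+2k\xi_n.$$
Taking $n$ large proves the proposition. ∎

### A.5 Proof of Theorem 5.2

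Let $g\sim\mathcal N(0,I)$ and $L_\mu=\exp(\langle\mu,g\rangle-\|\mu\|^2/2)$. For a symmetric prior and an independent copy $\mu'$ of $\mu$, Bayes' rule and $\mathbb E_g[L_\mu L_{\mu'}]=e^{\langle\mu,\mu'\rangle}$ give
$$V=\mathbb E_g\|\mathbb E_\mu[\mu L_\mu]\|,\qquad\mathbb E_g\|\mathbb E_\mu[\mu L_\mu]\|^2=\mathbb E[\langle\mu,\mu'\rangle\sinh\langle\mu,\mu'\rangle]. \tag{14}$$
If $\|\mu\|=\tau$ and $\log T\ge\tau^2/2$, a Gaussian tail bound gives
$$\mathbb E_g[L_\mu\mathbf 1\{L_\mu>T\}]\le\exp\Big(-\frac{(\log T-\tau^2/2)^2}{2\tau^2}\Big). \tag{15}$$

**a)** Let $p=\sqrt d$ and $\mu=\tau uw^\top/p$, with $u,w$ independent and uniform in $\{\pm1\}^p$. The optimal welfare is $\tau$. The overlap $\langle\mu,\mu'\rangle$ is $\tau^2/p^2$ times the product of two independent sums of $p$ random signs.

The even moments of such a sum are at most those of $\mathcal N(0,p)$, and $x\sinh x$ is an even power series with nonnegative coefficients. Let $\lambda=\tau^2/p\le1/2$, and let $G,G'$ be independent standard normals. Then (14) gives
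$$V^2\le\mathbb E[\lambda GG'\sinh(\lambda GG')]\le C\lambda^2.$$
Thus $V\le C\tau^2/\sqrt d$. For $\tau=c\min\{d^{1/4},\sqrt{d/k}\}$, Corollary 4.2 gives suboptimality at least $\tau/2$.

**b)** Take $s$ disjoint groups of $m=\lfloor d/s\rfloor$ Walsh vectors. Let $\mu=\sum_{\ell=1}^s\mu^\ell$ with independent summands. With probability $1/2$, $\mu^\ell=0$. Otherwise it is a uniform vector of group $\ell$ multiplied by $b$ and a random sign. Choose $b>0$ with $\sinh(b^2)=m/(200k)$. Then $\|\mu\|\le b\sqrt s\le\sqrt d$.

By Khintchine's inequality, the expected optimal welfare is
$$\mathbb E\|\mu\|_1/\sqrt d\ge\mathbb E\|\mu\|/\sqrt2\ge b\sqrt s/(2\sqrt2).$$
The posterior factorizes over the groups. The atom at zero gives $\mathbb E_{\mu^1}L_{\mu^1}\ge1/2$, so (14) yields
$$V^2\le s\,\mathbb E\|\mathbb E[\mu^1\mid\theta_1]\|^2=s\,\mathbb E_g\frac{\|\mathbb E_{\mu^1}[\mu^1L_{\mu^1}]\|^2}{\mathbb E_{\mu^1}L_{\mu^1}}\le\frac{sb^2\sinh(b^2)}{2m}=\frac{sb^2}{400k}.$$
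Corollary 4.2 gives suboptimality at least $b\sqrt s/5$. Finally, $b^2\ge\log(1+m/(200k))\ge\frac1{400}\log(1+d/(sk))$.

**c)** The upper bound is Proposition 5.1. For the lower bound, fix $\gamma\in(0,1)$. Let $\mu=\tau w$, where $w$ is a uniform signed Walsh vector and $\tau=(1-\gamma)\sqrt{2\log d}$.

Any measurable map $F$ into the unit ball satisfies $\mathbb E\langle w,F(g)\rangle^2\le1/d$. Split $L_\mu$ at $T=d^{1-\gamma}$. Cauchy–Schwarz, the bound $\mathbb E[L_\mu^2\mathbf 1\{L_\mu\le T\}]\le T$, and (15) give
$$\mathbb E[\langle w,F(g)\rangle L_\mu]\le d^{-\gamma/2}+d^{-\gamma^2/4}.$$
The supremum of the left side over $F$ is $V/\tau$. Hence $\sqrt k\,V=o(\tau)$, and the suboptimality is at least $(1-o(1))\tau$. Let $\gamma\to0$.

**d)** We use a standard soft-covering argument [12]. Let $M=\lfloor e^H/4\rfloor\ge d^{16}$, and draw $w_1,\dots,w_M$ independently and uniformly from the vertices of $K$. Let $\Theta$ consist of $\Theta_1$ and all $tw_j$ with $|t|\le\sqrt d$. Its complexity is at most $\log(2M+2d)\le H$. Part b) covers $k\ge d$.

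For $k<d$, set $\tau=\frac1{16}\min\{\sqrt{\log M},\sqrt{d/k}\}$ and use the uniform prior on the vectors $\pm\tau w_j$. Let $w$ be a uniform vertex of $K$. By (14) and the symmetry of $g$,
$$V/\tau\le\mathbb E_g\|\mathbb E_w[wL_{\tau w}]\|+E_k,\qquad E_k:=\mathbb E_g\Big\|\frac1M\sum_jw_jL_{\tau w_j}-\mathbb E_w[wL_{\tau w}]\Big\|.$$
The first term is $\mathbb E\|\mathbb E[w\mid X]\|$ for $X=\tau w+g$. The $i$-th coordinate of this posterior mean is $\tanh(\tau X_i/\sqrt d)/\sqrt d$. The term is therefore at most $\tau\,\mathbb E\|X\|/d\le2\tau/\sqrt d$.

To bound $E_k$ in expectation over the $w_j$, split the likelihood ratios at $T=\sqrt M$. The lower part contributes at most $\sqrt{T/M}=M^{-1/4}$ by a variance bound. The upper part contributes at most $2M^{-1/4}$ by (15). Hence $\mathbb E\sum_{k<d}E_k\le3d^{-3}$, and one choice of the $w_j$ has $E_k\le3d^{-3}$ for all $k<d$. For that choice, Corollary 4.2 gives suboptimality at least
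$$\tau\big(1-4\tau\sqrt{k/d}-6d^{-5/2}-(kd)^{-4}\big)\ge\tau/2.$$
Since $\log M\ge H/2$, the claim follows. ∎

### A.6 Proof of Corollary 6.1

Under the prior in Theorem 5.2a), the optimal occupancy $z^*$ belongs to the restricted class. That proof therefore still gives a $\mu$ with population suboptimality at least $c\min\{d^{1/4},\sqrt{d/k}\}$.

The suboptimality for the panel average is at least
$$\langle\bar\theta,z^*-z(\hat\pi)\rangle=\mathrm{SubOpt}_\mu(\hat\pi)+\langle\bar\theta-\mu,z^*-z(\hat\pi)\rangle.$$
The restricted occupancy set has at most $2^{2\sqrt d}$ vertices. By the Gaussian maximal inequality, the last term has expectation at least $-2d^{1/4}/\sqrt k$. This is at most half of the lower bound in magnitude once $k$ and $d$ exceed an absolute constant. ∎
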